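# Greedier Is Better Up to the Sampling Surplus: Affinity and Noise Thresholds for Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse subspace clustering (SSC) by generalized orthogonal matching pursuit (GOMP) selects $p$ neighbors per iteration and has been reported to outperform OMP ($p=1$). This paper determines how far that advantage extends. Under the semi-random model, consider a cluster of $d+q$ points from a $d$-dimensional subspace, in a data set of size $N$, and require the first $d$ neighbors of a point to be true. We prove two thresholds, each with matching upper and lower bounds. (i) For $1\le q\le d$, the largest tolerable cosine between subspaces is of order $q/((p+q)\sqrt{\log N})$. Thus OMP succeeds with only $d+1$ points in the cluster, where GOMP loses a factor of order $p$. (ii) For $q=d^{\alpha}$ and $p=d^{\beta}$, recovery first breaks down at noise level $\exp(-(\Phi+o(1))\log^2d)$, where $\Phi=\int_\beta^1(\alpha-x)_+dx$, whenever $\Phi>0$. The same exponent governs the angle of deviation of the residual, whose analysis was left open by Wu et al. Together, the thresholds identify the surplus $q$ as the batch size beyond which greedier is worse.**

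## I. Introduction

### A. Motivation

SSC [2] partitions data lying near a union of subspaces by regressing each point on the others and applying spectral clustering to the resulting neighbor graph. OMP is an inexpensive way to do the regression [3-6]. Wu, Huang, Li, Liu and Gau [1] proposed replacing it with GOMP [8], which selects $p$ neighbors at a time, and running it until about $d$ neighbors are found. They derived lower bounds on the recovery rate, and argued from these that GOMP beats OMP. Two problems were left for future work: to analyze the angle of deviation (AoD) between the residual and the true subspace, and to find the best $p$.

Comparing two lower bounds cannot settle which algorithm is better. Converse results are needed, and the known guarantees also leave two gaps.

The first concerns small clusters. Let $\rho$ be the number of candidate true neighbors per dimension. For noiseless data, OMP makes no false connection if the affinity is at most a constant times $\sqrt{\log\rho}/\log N$, provided $\rho\ge\rho_0>1$ [5, Theorem 3]. The guarantee for random subspaces in [4, Theorem 3] allows any $\rho>1$, but degenerates as $\rho\to1$. The guarantee for thresholding [9] in [5, Theorem 1] needs six times as many points as neighbors. Operating at $\rho$ close to one is a goal stated in [7].

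The second gap concerns noise. The analysis of noisy OMP in [6] covers only a small fraction of $d$ iterations. Theorem 3.1 of [1] addresses all $d$ neighbors, but its proof treats the selected neighbors as independent of the point being represented. We show that this dependence changes the answer.

### B. Paper Contributions

1. We determine the affinity threshold of GOMP up to constants, for every batch size dividing $d$ and every cluster size from $d+1$ to $2d$. The guarantee for OMP holds even at $\rho=1$. The converse gives examples in the model of [1] where OMP succeeds and GOMP fails.
2. We determine the noise level at which recovery of $d$ true neighbors first fails, with the exact constant in the exponent. For OMP with $2d$ points it is $\exp(-(\frac12+o(1))\log^2d)$, even for orthogonal subspaces.
3. We obtain the small-noise law of the AoD, and identify the batch size that balances the two thresholds.

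Several ideas come from earlier work. Comparison with a run restricted to the true candidates is from [10], and was used for SSC in [4-6]. Fletcher and Rangan [11] observed that the correlations of OMP residuals with an *independent* vector form a Brownian motion. Here we must instead follow the candidates that compete for selection. Sequential conditioning is familiar from [12], and the rate $2\log(\text{number of candidates})/\text{dimension}$ per greedy step from sparse regression codes [13]. The main new steps are an energy inequality for the unselected candidates and a joint bound on the residual and the conditioning of the selected ones.

Section II describes the algorithm and the two effects at work. Section III states the results, and Section IV gives examples. Section V contains the proofs, and Section VI concludes. Auxiliary lemmas are proved in the appendix.

## II. Batch Size in SSC-GOMP

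GOMP starts from the residual $\mathbf y_N$, the point to be represented. Each iteration selects the $p$ other points, among those not yet selected, with the largest absolute inner products with the residual. The new residual is the projection of $\mathbf y_N$ onto the orthogonal complement of all selected points. A neighbor is *true* if it is in the cluster of $\mathbf y_N$. The rest of this section is informal.

### A. Why Can Multiple Neighbors per Iteration Hurt?

Suppose the cluster has $d+q$ points. To complete a list of $d$ true neighbors, the last iteration must take $p$ of the remaining $p+q-1$ true candidates. It must therefore accept the $q$th smallest correlation, which is about $q/(p+q)$ times a typical one.

OMP always takes the largest correlation. It could still suffer, because its last candidates have lost every earlier comparison. We show that this costs only a constant factor: each projection gives the remaining candidates about as much correlation energy as the selection removed.

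### B. Why Can a Single Neighbor per Iteration Hurt?

When $k\ll q$ dimensions remain, each selected neighbor removes a fraction of about $2\log(q/k)/k$ of the residual power. The signal part of the residual therefore shrinks faster than any power of $d$, while the noise part persists. GOMP forms its last residual at $k=p$, and so avoids the smallest residuals.

## III. Theoretical Results

Let $\mathbf y_i=\mathbf x_i+\mathbf e_i\in\mathbb R^n$, $1\le i\le N$, form clusters $\mathcal Y_1,\dots,\mathcal Y_L$, $L\ge2$. Their subspaces $\mathcal S_l$ have dimension $d$ and orthonormal bases $\mathbf U_l$. As in [1], we follow one point $\mathbf y_N\in\mathcal Y_L$.

***Assumption 1:*** The $\mathbf x_i$ are independent and uniform on the unit spheres of their subspaces. □

***Assumption 2:*** The $\mathbf e_i\sim\mathcal N(\mathbf 0,(\sigma^2/n)\mathbf I)$ are independent of each other and of the signals. □

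***Assumption 3:*** The *sampling surplus* $q\triangleq|\mathcal Y_L|-d$ is positive, $M\triangleq d/p$ is an integer, and $\log N\le d$. □

The *recovery rate* $P_{\rm rec}$ is the probability that all $d$ neighbors selected in the first $M$ iterations are true. With $\|\cdot\|$ the Euclidean or spectral norm, put

$$\kappa\triangleq\max_{l\ne L}\|\mathbf U_l^T\mathbf U_L\|,\qquad \mathit{aff}\triangleq\max_{l\ne L}\frac{\|\mathbf U_l^T\mathbf U_L\|_F}{\sqrt d},\qquad \gamma\triangleq\frac q{p+q}.\tag{3.1}$$

***Theorem 3.1 (Affinity Threshold):*** For each $\eta\in(0,1)$ there are positive constants $c_\eta,C_\eta,d_\eta$ such that the following hold under Assumptions 1-3, for $\sigma=0$ and $d\ge d_\eta$.

(a) $P_{\rm rec}\ge1-\eta$ whenever
$$\min\{\kappa\sqrt{\log N},\ \mathit{aff}\cdot\log N\}\le c_\eta\gamma.\tag{3.2}$$

(b) Let $q\le d$. Suppose that another cluster has at least $\sqrt N$ points, and that all principal angles between its subspace and $\mathcal S_L$ have cosine $\kappa$. If $\kappa\sqrt{\log N}\ge C_\eta\gamma$, then $P_{\rm rec}\le\eta$.

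*[Proof]:* See Section V-B. □

In (b) we have $\mathit{aff}=\kappa$. Hence the factor $\gamma$ is unavoidable for either measure of affinity, and the condition on $\kappa$ is optimal up to a constant. For OMP, $\gamma\ge1/2$ at every cluster size for which $d$ true neighbors exist.

The noise results are asymptotic.

***Assumption 4:*** As $d\to\infty$, $q=d^{\alpha+o(1)}$ and $p=d^{\beta+o(1)}$ for fixed $\alpha\ge0$ and $\beta\in[0,1]$. Also $n\le d^{O(1)}$ and $\kappa\le1/2$. □

Define
$$\Phi(\alpha,\beta)\triangleq\int_\beta^1(\alpha-x)_+\,dx=\tfrac12\left[(\alpha-\beta)_+^2-(\alpha-1)_+^2\right].\tag{3.3}$$

***Theorem 3.2 (Noise Threshold):*** Under Assumptions 1-4, write $\Phi=\Phi(\alpha,\beta)$ and fix $\delta>0$.

(a) If (3.2) holds and $\sigma\le e^{-(\Phi+\delta)\log^2d}$, then $P_{\rm rec}\ge1-\eta-o(1)$. When $p\ge\min\{q,d\}$, the noise condition can be relaxed to $\sigma\le d^{-C}$, where $C$ depends only on $\alpha$.

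(b) If $e^{-(\Phi-\delta)\log^2d}\le\sigma\le e^{-\delta\log^2d}$, then $P_{\rm rec}\to0$.

*[Proof]:* See Sections V-C and V-D. □

Part (b) applies even to orthogonal subspaces. Thus no guarantee valid for all $\sigma\le\sigma_0$ can improve the exponent in (a). We do not claim that $P_{\rm rec}$ is monotone in $\sigma$, and the theorem says nothing above the range in (b).

The AoD $\phi_m$ of [1] is the angle between $\mathcal S_L$ and the residual after $m$ iterations.

***Theorem 3.3 (Angle of Deviation):*** Under Assumptions 1-4, let $\kappa=0$ and $0<\sigma\le e^{-(\Phi(\alpha,\beta)+\delta)\log^2d}$ for a fixed $\delta>0$. Let $m\le M-1$ satisfy $d-pm=d^{\omega+o(1)}$. Then
$$\frac{\log(\sigma^{-1}\tan\phi_m)}{\log^2d}\to\Phi(\alpha,\omega)\quad\text{in probability.}\tag{3.4}$$

*[Proof]:* See Section V-D. □

The last batch is chosen at $\omega=\beta$. For $\alpha,\beta>0$, GOMP therefore completes its list at a much smaller AoD than OMP, as anticipated in [1]. After equally many neighbors, however, the two exponents agree. On this scale, the whole benefit of GOMP comes from not forming the last residuals.

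For $q\le d$, the theorems also settle the choice of $p$ on the scale of exponents.

- If $\beta<\alpha$, recovery fails at noise levels below every power of $1/d$.
- If $\beta>\alpha$, the tolerable affinity is smaller than that of OMP by the factor $d^{\beta-\alpha+o(1)}$.
- If $q\le p\le2q$, the tolerable affinity is optimal up to a constant, and all noise levels up to $d^{-C}$ are tolerated with it.

## IV. Examples

### A. OMP Succeeds and GOMP Fails

Take $\sigma=0$ and two clusters of $d+1$ points. Let $\mathbf U_1=\kappa\mathbf U_2+\sqrt{1-\kappa^2}\,\mathbf U'$, where $\mathbf U'$ has orthonormal columns orthogonal to $\mathcal S_2$. With $\eta=0.01$ and $\kappa=c_\eta/(2\sqrt{\log N})$, OMP has recovery rate at least $0.99$ for large $d$. GOMP has rate at most $0.01$ once $p$ exceeds the constant $2C_\eta/c_\eta$.

The choice $\kappa=1/(8\log N)$ satisfies the separation assumption of [1] when $n$ is large. The rate of OMP then tends to one, and that of GOMP tends to zero whenever $p/\sqrt{\log d}\to\infty$.

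### B. Failure at Vanishing Noise

Take two orthogonal subspaces with
$$|\mathcal Y_2|=2d,\quad N=\lfloor e^d\rfloor,\quad n=d^4,\quad p=1,\quad \sigma=e^{-\frac14\log^2d}.$$
Since $\Phi(1,0)=1/2$, Theorem 3.2(b) gives $P_{\rm rec}\to0$. Yet the assumptions of [1] hold with its parameter $\tau=1/2$, and the lower bound [1, (3.5)] for $d$ iterations tends to one for any fixed value of its constant $c$. So [1, Theorem 3.1] cannot hold with an absolute constant. The step that fails is the residual estimate [1, (5.36)-(5.38)].

## V. Proofs

### A. The Run Inside One Cluster

Identify $\mathcal S_L$ with $\mathbb R^d$. Let $\mathbf a_0,\dots,\mathbf a_{d+q-1}$ be independent and uniform on centered spheres with fixed squared radii in $[d-1,d+1]$. For noiseless data these are the points of $\mathcal Y_L$ multiplied by $\sqrt d$. The *inner run* is GOMP with target $\mathbf a_0$ and the other $\mathbf a_j$ as candidates. Ties and degeneracies have probability zero and are ignored.

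After $m$ iterations, $0\le m\le M-1$, let $\Lambda_m$ be the selected set, $J_m$ the unselected set and $\mathbf r_m$ the residual. Put
$$k_m=d-pm,\qquad \mathbf w_m=\frac{\mathbf r_m}{\|\mathbf r_m\|^2},\qquad u_j(m)=\frac{\langle\mathbf a_j,\mathbf r_m\rangle}{\|\mathbf r_m\|},\qquad v_j(m)=\langle\mathbf a_j,\mathbf w_m\rangle.$$
Then $|J_m|=k_m+q-1$. Let $\mu_m$ be the $p$th largest $|u_j(m)|$ over $j\in J_m$, and let $\mu=\min_m\mu_m$.

Let $V_m$ be the span of $\mathbf a_0$ and the selected vectors. Its orthogonal complement has dimension $\nu_m=k_m-1$. Let $\mathbf z_j(m)$ be the projection of $\mathbf a_j$ onto $V_m^\perp$, and put $b_j(m)=\|\mathbf z_j(m)\|^2/\nu_m$ when $\nu_m\geq1$.

Every $\mathbf w_m$ has inner product $1$ with $\mathbf a_0$ and $0$ with the selected vectors. Hence
$$\boldsymbol\Delta_m\triangleq\mathbf w_{m+1}-\mathbf w_m\in V_m^\perp,\qquad \mathbf w_m\in V_m.$$
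Write $T=\Lambda_{m+1}\setminus\Lambda_m$, $\mathbf v_T=(v_j(m))_{j\in T}$ and $\mathbf Z_T=[\mathbf z_j(m)]_{j\in T}$. Since $v_j(m+1)=0$ on $T$,
$$v_j(m+1)=v_j(m)+\langle\mathbf z_j(m),\boldsymbol\Delta_m\rangle,\qquad \|\mathbf v_T\|\le\|\mathbf Z_T\|\,\|\boldsymbol\Delta_m\|.\tag{5.1}$$

For $t\le m$ define $\theta_{t,m}\in[0,\pi/2]$ by $\cos\theta_{t,m}=\|\mathbf r_m\|/\|\mathbf r_t\|$. The component of $\mathbf w_m$ in $V_t^\perp$ is $\mathbf w_m-\mathbf w_t$, and
$$\|\mathbf w_m-\mathbf w_t\|^2=\sum_{i=t}^{m-1}\|\boldsymbol\Delta_i\|^2=\|\mathbf w_m\|^2\sin^2\theta_{t,m}.\tag{5.2}$$

Let $\mathcal F_m$ be generated by $\mathbf a_0$, the first $m$ batches and their vectors, and the projections of all candidates onto $V_m$. Let $\mathcal G_m$ contain, in addition, the vectors of batch $m+1$. By convention, $\mathcal F_{-1}$ is trivial, $V_{-1}=\{\mathbf 0\}$, $\nu_{-1}=d$, $J_{-1}=J_0$ and $\theta_{-1,m}=\pi/2$.

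We use the following standard facts. Here $\boldsymbol\xi$ is uniform on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$, and $c,C$ are positive constants that may change between occurrences.

- **(F1)** $\mathbb Ee^{\lambda\xi_1}\le e^{\lambda^2/2}$. Consequently $\Pr\{\|\mathbf B\boldsymbol\xi\|>x\|\mathbf B\|_F\}\le2e^{-x^2/4}$ for fixed $\mathbf B$.
- **(F2)** For $\nu\ge3$, $\xi_1$ has density $c_\nu(1-x^2/\nu)^{(\nu-3)/2}\le1$, where $c_\nu\to(2\pi)^{-1/2}$. Thus $\Pr\{\xi_1\ge x\}\ge ce^{-Cx^2}$ for $0\le x\le\sqrt\nu/2$. This tail is $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x^2=o(\nu)$.
- **(F3)** [14] For an orthogonal projection $\mathbf P$ of rank $\ell$ and $0<x<1$,
$$\Pr\{|\,\|\mathbf P\boldsymbol\xi\|^2/\ell-1|>x\}\le2e^{-cx^2\ell},\qquad \Pr\{\|\mathbf P\boldsymbol\xi\|^2\le x\ell\}\le(ex)^{\ell/2}.$$
- **(F4)** [15, Theorem 5.58] A matrix whose columns are $\ell\le\nu$ independent copies of $\boldsymbol\xi$ has norm at most $\sqrt\nu+C\sqrt\ell+x$, with probability at least $1-2e^{-cx^2}$.

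***Lemma 5.1:*** (a) Given $\mathcal F_m$, the $\mathbf z_j(m)$, $j\in J_m$, are independent and uniform on spheres in $V_m^\perp$ with known radii. The same holds given $\mathcal G_m$ for $j\in J_{m+1}$.

(b) Let $t\le m$ and $I\subset J_t$ with $|I|\le|J_m|$. On the event $I\subset J_m$, the first $m$ iterations agree with those of the run with $I$ deleted. Given $\mathcal F_t$, that run is independent of $(\mathbf z_j(t))_{j\in I}$.

(c) If $t<m$, $\nu_t\ge3$ and $b_j(t)\ge1/2$ on $J_t$, then
$$\Pr\{\text{at least }\ell\text{ indices }j\in J_m\text{ have }|u_j(m)|\le x\sin\theta_{t,m}\mid\mathcal F_t\}\le(8x|J_t|/\ell)^\ell.\tag{5.3}$$

*[Proof]:* See Appendix A. □

***Lemma 5.2:*** For $K\ge2$, with probability at least $1-Ce^{-c\sqrt K}$, we have $|b_j(m)-1|\le CK^{-1/4}$ whenever $k_m\ge\max\{q,K\}$ and $j\in J_m$.

*[Proof]:* See Appendix B. □

### B. Proof of Theorem 3.1

The main task is the following estimate.

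***Proposition 5.3:*** For each $\eta>0$ there are $c'_\eta,C'_\eta>0$ such that, for all $d$ large in terms of $\eta$, $\Pr\{\mu\le c'_\eta\gamma\}\le\eta$. If $q\le d$, then also $\Pr\{\mu\ge C'_\eta\gamma\}\le\eta$.

*[Proof]:* Let $K$ be a large constant depending on $\eta$, and put $k_\star=\max\{q,Kp\}$. Let $R$ be the largest integer with $d2^{-R}\ge k_\star$. Steps (i)-(iii) are needed only when $R\ge1$.

For $0\le i\le R$, let $t_i$ be the first $m$ with $k_m\le d2^{-i}$. Consider a block $t_i\le m\le t_{i+1}$ with $i<R$, and write $t=t_i$ and $k=k_t$. For large $K$,
$$0.49k\le k_m\le|J_m|\le2k,\qquad k_{t_{i+1}}\le0.51k.$$
We work on the event of Lemma 5.2, which covers all $m<t_R$. Each conditional estimate is applied only when the current radii satisfy that lemma. The further exceptional events in (i)-(iii) have probability at most $Cke^{-ck}$ per block, so their total tends to zero as $K\to\infty$. Define
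$$E_m=\sum_{j\in J_m}u_j(m)^2,\qquad H_m=\sum_{j\in J_m}v_j(m)^2=E_m\|\mathbf w_m\|^2.$$

*(i) Rotation Creates Energy:* Apply (5.3) with $\ell=\lceil|J_m|/2\rceil$ and $x=1/200$. Except with probability $e^{-k/5}$, at least half of $J_m$ has $|u_j(m)|>x\sin\theta_{t,m}$. So, for an absolute constant $c_1\in(0,1)$,
$$E_m\ge c_1k\sin^2\theta_{t,m},\quad\text{that is,}\quad H_m\ge c_1k\|\mathbf w_m-\mathbf w_t\|^2.\tag{5.4}$$
The same argument from time $-1$ gives $E_0\ge c_1d$.

*(ii) Energy Is Not Lost:* We claim that, throughout the block,
$$H_m\ge0.81H_t,\quad\text{that is,}\quad E_m\ge0.81E_t\cos^2\theta_{t,m}.\tag{5.5}$$
Put $\varepsilon=c_1/50$. For $j\in J_{m+1}$ let $\zeta_j=\langle\mathbf z_j(m),\boldsymbol\Delta_m\rangle$, and set $X_m=H_m^{-1/2}\sum_{j\in J_{m+1}}v_j(m)\zeta_j$. By (5.1),
$$H_{m+1}=H_m-\|\mathbf v_T\|^2+2\sqrt{H_m}\,X_m+\|\boldsymbol\zeta\|^2.$$
Given $\mathcal G_m$, the $\zeta_j$ are independent and centered, with variances $b_j(m)\|\boldsymbol\Delta_m\|^2$. Since $b_j(m)\le2$, (F1) gives
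$$\mathbb E[e^{\lambda X_m}\mid\mathcal G_m]\le e^{\lambda^2\|\boldsymbol\Delta_m\|^2}.\tag{5.6}$$
For large $K$, each of the bounds
$$\|\mathbf Z_T\|^2\le(1+\varepsilon)k_m,\qquad \|\boldsymbol\zeta\|^2\ge(1-\varepsilon)k_m\|\boldsymbol\Delta_m\|^2,\qquad X_m^2\le\varepsilon k\|\boldsymbol\Delta_m\|^2$$
fails with conditional probability at most $2e^{-c\varepsilon^2k}$. The first follows from (F4) and $p\le k_m/K$. The second is the lower tail bound for a sum of at least $k_m-p$ independent nonnegative variables with bounded second moments. The third follows from (5.6). Together with (5.1), they give
$$(\sqrt{H_m}+X_m)^2\le H_{m+1}+3\varepsilon k\|\boldsymbol\Delta_m\|^2.\tag{5.7}$$

Let $h=\sqrt{H_t}$, $\lambda=\varepsilon k/h$ and $B_m=\|\mathbf w_m-\mathbf w_t\|^2$. By (5.2) and (5.6), the process $\exp(-\lambda\sum_{s=t}^{m-1}X_s-\lambda^2B_m)$, stopped when the radius bounds first fail, is a supermartingale. By its maximal inequality, except with probability $e^{-\varepsilon^2k}$,
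$$\sum_{s=t}^{m-1}X_s\ge-\varepsilon kB_m/h-\varepsilon h\quad\text{throughout the block.}\tag{5.8}$$

Suppose that $\bar m$ is the first index in the block with $\sqrt{H_{\bar m}}<0.9h$. For $t\le m<\bar m$, (5.7) implies
$$\sqrt{H_m}+X_m\le\max\{\sqrt{H_{m+1}},0.9h\}+2\varepsilon k\|\boldsymbol\Delta_m\|^2/h.$$
Summing and using (5.8) gives $0.1h\le\varepsilon h+3\varepsilon kB_{\bar m}/h$. But (5.4) gives $c_1kB_{\bar m}\le H_{\bar m}\le h^2$. Hence $0.1\le\varepsilon+3\varepsilon/c_1\le0.08$, a contradiction. This proves (5.5).

*(iii) Every Block Rotates the Residual:* Let $c_2=c_1/2$, and assume $E_t\ge c_2k$, as holds for $t=0$. Use (5.5) when $\cos^2\theta_{t,m}\ge0.7$, and (5.4) otherwise. In both cases $E_m\ge0.51c_2k$. In particular, the assumption passes to the next block.

The selected candidates have the largest correlations, so $\|\mathbf v_T\|^2\ge pH_m/(2k)$. By (5.1),
$$\|\boldsymbol\Delta_m\|^2\ge\frac{pH_m}{4k^2}\ge\frac{c_2p}{8k}\|\mathbf w_t\|^2.$$
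A block has at least $0.49k/p$ iterations, so $\tan^2\theta_{t_i,t_{i+1}}\ge c_2/20$. Residual norms decrease, and therefore $\sin\theta_{t_i,m}\ge c_3$ for all $m\ge t_{i+1}$, where $c_3\in(0,1)$ is absolute.

*(iv) A Lower Bound for $\mu$:* Let $\ell_m=k_m-p+q$. At least $\ell_m$ indices in $J_m$ have $|u_j(m)|\le\mu_m$.

If $R\le0$ or $m<t_1$, choose $t=-1$. Otherwise choose $t=t_i$, with $i<R$ maximal subject to $t_{i+1}\le m$. In all cases $\sin\theta_{t,m}\ge c_3$. If $R\ge1$ and $m<t_R$, then $|J_t|\le C\ell_m$. In the remaining cases $|J_t|\le5K(p+q)$ and $\ell_m\ge q$. So always $|J_t|/\ell_m\le CK/\gamma$.

By (5.3), the probability that the preceding good events hold and $\mu_m\le xc_3\gamma$ is at most $(CKx)^{\ell_m}$. The $\ell_m$ are distinct positive integers. Choosing first $K$ large and then $x$ small proves the lower bound.

*(v) An Upper Bound When $p>Kq$:* Suppose $M\ge2$ and put $m=M-2$, so that $k_m=2p$. By Lemma 5.2 and (F4), with probability tending to one as $K\to\infty$, all $b_j(m)\in[1/2,2]$ and $\|\mathbf Z_T\|\le C\sqrt p$. For $j\in J_{m+1}$, greedy selection and (5.1) give
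$$|v_j(m)|\le\frac{\|\mathbf v_T\|}{\sqrt p}\le C\|\boldsymbol\Delta_m\|,\qquad |u_j(m+1)|\le\frac{|v_j(m)+\langle\mathbf z_j(m),\boldsymbol\Delta_m\rangle|}{\|\boldsymbol\Delta_m\|}.$$
Given $\mathcal G_m$, the events $\{|u_j(M-1)|\le x\}$ are independent. By (F2), for $x\le1$ each has probability at least $c_4x$, with $c_4$ absolute. If $M=1$, the same holds given $\mathbf a_0$.

Take $x=Kq/p$. There are at least $p$ candidates, so the expected number of these events is at least $c_4Kq$. By the Chernoff bound, at least $q$ occur, except with probability $e^{-c_4K/8}$. Since $\mu_{M-1}$ is the $q$th smallest correlation, $\mu\le Kq/p\le2K\gamma$.

*(vi) An Upper Bound When $p\le Kq$ and $q\le d$:* Here $\gamma\ge1/(K+1)$, so it suffices to show $\mu\le C$. There are fewer than $2d$ candidates. By (F4), their matrix has squared norm at most $Cd$, except with probability $Ce^{-cd}$. Then
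$$p\mu^2\le Cd,\qquad \|\mathbf r_{m+1}\|^2\le\left(1-\frac{p\mu^2}{Cd}\right)\|\mathbf r_m\|^2.$$
The first inequality settles $M=1$. Otherwise take $m=\lfloor M/2\rfloor$, and the second gives $\|\mathbf r_m\|^2\le e^{-\mu^2/(3C)}\|\mathbf a_0\|^2$. On the other hand, (F3) and a union bound over at most $4^d$ possible sets $\Lambda_m$ give $\|\mathbf r_m\|^2\ge c\|\mathbf a_0\|^2$, except with probability $e^{-d}$. Hence $\mu\le C$. □

We now prove Theorem 3.1. The direction $\hat{\mathbf r}_m=\mathbf r_m/\|\mathbf r_m\|$ is independent of the other clusters. By rotational invariance it is uniform on the unit sphere of $\mathcal S_L$. For a false candidate $\mathbf x_i\in\mathcal S_l$, the variable $\sqrt d\langle\mathbf x_i,\hat{\mathbf r}_m\rangle$ is conditionally distributed as $\|\mathbf U_l^T\hat{\mathbf r}_m\|\xi_1$. The first factor is at most $\kappa$. Applying (F1) to both factors shows that, with probability at least $1-C/N$,
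$$\max_{m,\ \mathbf y_i\notin\mathcal Y_L}\sqrt d\,|\langle\mathbf x_i,\hat{\mathbf r}_m\rangle|\le C\min\{\kappa\sqrt{\log N},\ \mathit{aff}\cdot\log N\}.$$
Use Proposition 5.3 with $\eta/2$, and choose $c_\eta$ small. Under (3.2), for some $c_0=c_0(\eta)>0$ and with probability at least $1-\eta$,
$$\mu\ge2c_0\gamma\quad\text{and}\quad\max_{m,\ \mathbf y_i\notin\mathcal Y_L}\sqrt d\,|\langle\mathbf x_i,\hat{\mathbf r}_m\rangle|\le c_0\gamma.\tag{5.9}$$
By induction, GOMP then agrees with the inner run. This proves (a).

For (b), condition on the inner run and take $m$ with $\mu_m=\mu$. By (F2) and $\log N\le d$, each point of the specified cluster independently has $\sqrt d|\langle\mathbf x_i,\hat{\mathbf r}_m\rangle|\ge c\kappa\sqrt{\log N}$ with probability at least $cN^{-1/4}$. So some point does, with probability $1-o(1)$. For large $C_\eta$, Proposition 5.3 shows that this correlation exceeds $\mu_m$ with probability at least $1-\eta$. In that case GOMP selects a false neighbor by iteration $m+1$. □

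### C. Decay of the Residual

Assumption 4 is now in force. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants may depend on $\alpha$, but not on the parameter $\varepsilon$ below. Put
$$\mathbf A_m=[\mathbf a_j]_{j\in\Lambda_m},\qquad D_m=1+\|\mathbf A_m^\dagger\|_F^2,\qquad \Psi_m=D_m/\|\mathbf r_m\|^2.$$

***Proposition 5.4:*** Let $m_*\le M-1$ be deterministic, with $k_{m_*}=d^{\omega+o(1)}$. Then, in probability,
$$\frac{\log\|\mathbf r_{m_*}\|}{\log^2d}\to-\Phi(\alpha,\omega),\qquad\frac{\log D_{m_*}}{\log^2d}\to0.$$
Moreover, w.h.p. $\Psi_m\le d^C$ for all $m$ with $k_m\ge\min\{q,d\}$.

We bound $\Psi_{m_*}$ from above and $\|\mathbf r_{m_*}\|^{-2}$ from below. The bounds match, which also controls $D_{m_*}$. Two lemmas are needed. Singular values are listed in increasing order, $s_1\le s_2\le\cdots$.

***Lemma 5.5:*** Let $\mathbf G$ be a $\nu\times\ell$ standard Gaussian matrix, with $h\in\{1,2\}$ and $h\le\ell\le\nu$. For $x>0$,
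$$\Pr\Big\{\prod_{i\le h}s_i(\mathbf G)^2\le x\nu^h\Big\}\le C^\nu x^{(\nu-\ell+1)/2}.$$

*[Proof]:* See Appendix C. □

***Lemma 5.6:*** Let $0\le m<m'\le M-1$, $S=\Lambda_{m'}\setminus\Lambda_m$ and $\ell=|S|$. Put $\mathbf u=(u_j(m))_{j\in S}$ and $\mathbf Z=[\mathbf z_j(m)]_{j\in S}$. Let $\mathbf W$ be the projection of $[\mathbf a_j]_{j\in S}$ onto the orthogonal complement of the range of $\mathbf A_m$, so that $\mathbf W^T\mathbf W=\mathbf Z^T\mathbf Z+\mathbf u\mathbf u^T$. Then
$$\frac{\|\mathbf r_m\|^2}{\|\mathbf r_{m'}\|^2}=1+\mathbf u^T(\mathbf Z^T\mathbf Z)^{-1}\mathbf u,\qquad 0\le D_{m'}-D_m\le\frac{\ell+\sum_{j\in S}\|\mathbf A_m^\dagger\mathbf a_j\|^2}{s_1(\mathbf W)^2}.\tag{5.10}$$
If $\ell\ge2$, then also
$$\frac{\|\mathbf r_m\|^2}{\|\mathbf r_{m'}\|^2}\le\frac{s_1(\mathbf W)^2\,\|\mathbf W\|^2}{s_1(\mathbf Z)^2s_2(\mathbf Z)^2}.\tag{5.11}$$

*[Proof]:* See Appendix D. □

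*[Proof of Proposition 5.4]:* There are polynomially many candidates. Apply Lemma 5.1(b) with $t=-1$ and $|I|\le2$, then (F1)-(F3) and a union bound. W.h.p., for all $m$ and all distinct $i,j\in J_m$,
$$d^{-C}\le|u_j(m)|\le C\sqrt{\log d},\qquad \big||u_i(m)|-|u_j(m)|\big|\ge d^{-C},\tag{5.12}$$
$$\|\mathbf A_m^\dagger\mathbf a_j\|^2\le CD_m\log d,\tag{5.13}$$
$$b_j(m)\ge cd^{-C/k_m}\ \text{ if }k_m\ge2,\qquad b_j(m)=1+o(1)\ \text{ uniformly if }k_m\ge\log^2d.\tag{5.14}$$
Given $\mathcal F_m$, we may write $\mathbf z_j(m)=\sqrt{b_j(m)\nu_m}\,\mathbf g_j/\|\mathbf g_j\|$, with independent standard Gaussian vectors $\mathbf g_j$ in $V_m^\perp$. Fix a small $\varepsilon>0$, and write $k_*=k_{m_*}\ge p$.

*(i) The Range $k_m\ge\min\{q,d\}$:* If $q>d$, this range contains only $m=0$, and there is nothing to prove. Otherwise let $k=k_m\ge q$. There are $\binom{d+q-1}{k+q-1}\le(2d)^{2k}$ possible selected sets. Fix one and adjoin $\mathbf a_0$. By (F3), each of these vectors is within $d^{-4}$ of the span of the others with probability at most $(Cd^{-4})^k$.

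Since $\sum_{k\ge1}d(2d)^{2k}(Cd^{-4})^k=o(1)$, w.h.p. all these distances exceed $d^{-4}$. The row norms of a pseudoinverse are the reciprocal distances of the columns to the span of the other columns. Hence $D_m\le1+d^9$ and $\|\mathbf r_m\|\ge d^{-4}$. This proves the last assertion.

*(ii) One Iteration:* Let $m'=m+1$ and $k=k_m\ge2p$. W.h.p., for all such $m$, the selected indices have $\|\mathbf g_j\|^2\le C(k+\log d)\le Ckd^{1/k}$. Lemma 5.5 with $h=1$ and (5.14) then give, w.h.p. for all such $m$,
$$s_1(\mathbf W)^2\ge s_1(\mathbf Z)^2\ge ckd^{-C/k}.$$
Combine this with (5.10), (5.12) and (5.13). Using $\log(1+xy)\le x+\log y$ for $y\ge1$, we obtain
$$\log\frac{\Psi_{m+1}}{\Psi_m}\le2\log\Big(1+\frac{Cp\log d}{k}\,d^{C/k}\Big)\le\frac{Cp\log d}{k}.\tag{5.15}$$

*(iii) A Short Block:* Let $d^\varepsilon\le k=k_m\le q$ and $\ell=p(m'-m)\in[\varepsilon k/2,\varepsilon k]$. The number of possible sets $S$ is at most $(2eq/\ell)^\ell\le C^k(q/k)^\ell$. Apply Lemma 5.5 to each, with $h=2$ and $x=c(k/q)^{2\ell/(k-\ell)}$, and apply (F4) as well. All column rescalings are $1+o(1)$. A union bound and (5.12) give, w.h.p.,
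$$s_1(\mathbf Z)^2s_2(\mathbf Z)^2\ge ck^2(k/q)^{2\ell/(k-\ell)},\qquad\|\mathbf W\|^2\le Ck\log d.$$
By (5.10), (5.13) and $s_1(\mathbf W)\le\|\mathbf W\|$, we have $D_{m'}/D_m\le Ck\log d/s_1(\mathbf W)^2$. On multiplying by (5.11), the factor $s_1(\mathbf W)$ cancels:
$$\log\frac{\Psi_{m'}}{\Psi_m}\le C\log\log d+\frac{2\ell}{k-\ell}\log\frac qk\le C\log\log d+\frac2{1-\varepsilon}\int_{k-\ell}^k\log\frac qy\,\frac{dy}y.\tag{5.16}$$

Suppose $k_*<\min\{q,d\}$. From the end of range (i), take one iteration. Then use short blocks while $k\ge k_*d^\varepsilon$, and finish with single iterations. The blocks exist because $p\le k_*$, and there are $O(\varepsilon^{-1}\log d)$ of them. Their failure probabilities sum to $o(1)$. By (5.15), the single iterations contribute at most $(C\varepsilon+o(1))\log^2d$. Substituting $y=d^x$ in (5.16) yields
$$\log\Psi_{m_*}\le(2\Phi(\alpha,\omega)+C\varepsilon+o(1))\log^2d.\tag{5.17}$$
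By (i), this also holds when $k_*\ge\min\{q,d\}$.

*(iv) A Long Block:* Let $m<m'$ satisfy $k=k_m\le qd^{-\varepsilon}$ and $k_{m'}\ge pd^\varepsilon/2$. Put $x^2=2(1-\varepsilon)\log(q/k)$.

Condition on $\mathcal F_m$, and fix $S\subset J_m$ with $1\le|S|<k$. Let $\mathbf w(S)$ be defined like $\mathbf w_m$, but for the selected set $\Lambda_m\cup S$. Condition also on the vectors in $S$. For each of the at least $q$ indices $j\in J_m\setminus S$,
$$\langle\mathbf a_j,\mathbf w(S)\rangle=v_j(m)+\langle\mathbf z_j(m),\mathbf w(S)-\mathbf w_m\rangle.$$
By symmetry, (F2) and (5.14), its absolute value is at least $x\|\mathbf w(S)-\mathbf w_m\|$ with probability at least $(k/q)^{1-\varepsilon/2}$. These events are independent, and their expected number is at least $kd^{\varepsilon^2/2}$. So fewer than $p$ occur with probability at most $\exp(-kd^{\varepsilon^2/2}/8)$. There are only $e^{Ck\log d}$ sets $S$. Hence w.h.p. at least $p$ occur for every $S$.

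Apply this to $S=\Lambda_i\setminus\Lambda_m$ for $m<i<m'$, and put $B_i=\|\mathbf w_i-\mathbf w_m\|^2$. The batch selected at time $i$ has $\|\mathbf v_T\|^2\ge px^2B_i$. By (F4) and (5.14), w.h.p. $\|\mathbf Z_T\|^2\le(1+o(1))k_i$ throughout the block. Now (5.1), (5.2) and (5.12) give
$$B_{m+1}\ge d^{-C}\|\mathbf w_m\|^2,\qquad B_{i+1}\ge B_i\big(1+(1-o(1))px^2/k_i\big).$$
Since $px^2/k_i=o(1)$ and $\|\mathbf w_{m'}\|^2\ge B_{m'}$, it follows that
$$\log\frac{\|\mathbf r_m\|^2}{\|\mathbf r_{m'}\|^2}\ge(2-2\varepsilon-o(1))\log\frac qk\,\log\frac k{k_{m'}}-C\log d.\tag{5.18}$$

Let $U=\min\{d,qd^{-\varepsilon}\}$. Use block endpoints $p\lfloor Ud^{-i\varepsilon}/p\rfloor$ for those $i\ge0$ with $Ud^{-i\varepsilon}\ge k_*d^\varepsilon$. There are at most $1/\varepsilon$ blocks. Summing (5.18) gives a Riemann sum of mesh $\varepsilon$ for the integral in (3.3), omitting a part of its support of length $O(\varepsilon)$. Residual norms never increase, so
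$$\log\|\mathbf r_{m_*}\|^{-2}\ge(2\Phi(\alpha,\omega)-C\varepsilon-o(1))\log^2d.\tag{5.19}$$
If there are no blocks, then $\Phi(\alpha,\omega)\le C\varepsilon$ and (5.19) is trivial. Since $D_{m_*}\ge1$ and $\varepsilon$ is arbitrary, (5.17) and (5.19) prove both limits. □

### D. Proof of Theorems 3.2 and 3.3

We may assume $\sigma\le d^{-2}$. The condition $\kappa\le1/2$ forces $n\ge2d$, so w.h.p. $\|\mathbf e_i\|\le3\sigma$ for all $N$ points.

Multiply each point of $\mathcal Y_L$ by $\sqrt d$ and write it as $\mathbf a_j+\mathbf f_j$, with $\mathbf a_j\in\mathcal S_L$ and $\mathbf f_j\perp\mathcal S_L$. Index $0$ corresponds to $\mathbf y_N$. The $\mathbf a_j$ are rotationally invariant and independent of the Gaussian vectors $\mathbf f_j$. W.h.p. their squared norms lie in $[d-1,d+1]$. After conditioning on these norms, all results about the inner run apply. In particular,
$$Q\triangleq d^2\sqrt{D_{M-1}}=e^{o(\log^2d)}\quad\text{in probability.}$$

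*(i) A Perturbation Bound:* Fix $m\le M-1$, and put $\mathbf F=[\mathbf f_j]_{j\in\Lambda_m}$ and $\mathbf c=\mathbf A_m^\dagger\mathbf a_0$. Let $\tilde{\mathbf c}$ and $\tilde{\mathbf r}$ be the least squares coefficients and residual of $\mathbf a_0+\mathbf f_0$ on $\mathbf A_m+\mathbf F$. The components of $\tilde{\mathbf r}$ in $\mathcal S_L$ and $\mathcal S_L^\perp$ are
$$\tilde{\mathbf r}_\parallel=\mathbf r_m+\mathbf A_m(\mathbf c-\tilde{\mathbf c}),\qquad\tilde{\mathbf r}_\perp=\mathbf f_0-\mathbf F\tilde{\mathbf c}.$$
Optimality of $\tilde{\mathbf c}$ and $\|\tilde{\mathbf r}_\parallel\|\ge\|\mathbf r_m\|$ give $\|\tilde{\mathbf r}_\perp\|\le\|\mathbf f_0-\mathbf F\mathbf c\|$. The normal equations give $\mathbf A_m^T\mathbf A_m(\mathbf c-\tilde{\mathbf c})=-\mathbf F^T\tilde{\mathbf r}_\perp$. Since $\|\mathbf F\|\le3\sigma d$ and $D_m\le D_{M-1}$, for large $d$ we obtain
$$\|\tilde{\mathbf r}_\perp\|\le\sigma Q,\qquad\|\tilde{\mathbf r}_\parallel-\mathbf r_m\|\le\sigma^2Q^2,\qquad\|\tilde{\mathbf r}_\perp-(\mathbf f_0-\mathbf F\mathbf c)\|\le\sigma^3Q^3.\tag{5.20}$$
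For true candidates $j$ and false candidates $i$, it follows that
$$|\langle\mathbf a_j+\mathbf f_j,\tilde{\mathbf r}\rangle-\langle\mathbf a_j,\mathbf r_m\rangle|\le\sigma^2Q^3,\qquad \sqrt d\,|\langle\mathbf y_i,\tilde{\mathbf r}\rangle-\langle\mathbf x_i,\mathbf r_m\rangle|\le\sigma Q^3.\tag{5.21}$$

*(ii) Success Below the Threshold:* Under the first noise condition of Theorem 3.2(a), Proposition 5.4 shows that w.h.p. $\sigma Q^3/\|\mathbf r_{M-1}\|$ is smaller than any fixed power of $1/d$. If $p\ge\min\{q,d\}$, then $Q$ and $1/\|\mathbf r_{M-1}\|$ are polynomially bounded. Any prescribed power is then achieved by taking $\sigma\le d^{-C}$.

The errors in (5.21), divided by $\|\mathbf r_m\|$, are thus less than half the gaps in (5.12) and (5.9); here we use $\gamma\ge1/(d+1)$. By induction, noisy GOMP makes the same selections as the inner run with probability at least $1-\eta-o(1)$. This proves Theorem 3.2(a).

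*(iii) Failure Above the Threshold:* Under the hypothesis of Theorem 3.2(b), Proposition 5.4 shows that w.h.p. there is a first $\bar m\le M-1$ with $\|\mathbf r_{\bar m}\|\le\sigma/(nd)$. This index depends only on the $\mathbf a_j$.

For $m<\bar m$, the gaps between the values $|\langle\mathbf a_j,\mathbf r_m\rangle|$ are at least $d^{-C}\sigma/(nd)$, by (5.12). This exceeds $2\sigma^2Q^3$ because $\sigma\le e^{-\delta\log^2d}$. So either noisy GOMP errs in its first $\bar m$ iterations, or it selects exactly $\Lambda_{\bar m}$.

Consider the second case. By (5.21), every true candidate has $|\langle\mathbf a_j+\mathbf f_j,\tilde{\mathbf r}\rangle|\le\sigma/n$ at time $\bar m$. Fix one false candidate $i$. By (5.20),
$$\sqrt d\,|\langle\mathbf y_i,\tilde{\mathbf r}\rangle-\langle\mathbf x_i,\mathbf f_0-\mathbf F\mathbf c\rangle|\le\sqrt d\big(\|\tilde{\mathbf r}_\parallel\|+\sigma^3Q^3+3\sigma\|\tilde{\mathbf r}\|\big)\le\sigma/n.$$
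Given the $\mathbf a_j$ and $\mathbf x_i$, the variable $\sqrt d\langle\mathbf x_i,\mathbf f_0-\mathbf F\mathbf c\rangle$ is centered Gaussian. Since $\kappa\le1/2$, its standard deviation is at least $\sigma d/(2\sqrt n)$. W.h.p. its absolute value therefore exceeds $2\sigma/n$. This false candidate then outranks every true one, and GOMP errs in iteration $\bar m+1\le M$. This proves Theorem 3.2(b).

*(iv) The Angle of Deviation:* When $\kappa=0$, (3.2) holds for every $\eta$. So by (ii), noisy GOMP follows the inner run w.h.p. By (5.20), $\|\tilde{\mathbf r}_\parallel\|=(1+o(1))\|\mathbf r_m\|$.

Conditionally on the $\mathbf a_j$, the variable $\|\mathbf f_0-\mathbf F\mathbf c\|^2$ is distributed as $\sigma^2(d/n)(1+\|\mathbf c\|^2)\chi^2_{n-d}$. With (5.20), this gives $\sigma\le\|\tilde{\mathbf r}_\perp\|\le\sigma Q$ w.h.p. Since $\tan\phi_m=\|\tilde{\mathbf r}_\perp\|/\|\tilde{\mathbf r}_\parallel\|$, Proposition 5.4 proves (3.4). □

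## VI. Conclusion

For recovering $d$ true neighbors from a cluster of $d+q\le2d$ points, the batch size should be comparable to the surplus $q$. A polynomially smaller batch lets the residual decay so far that superpolynomially small noise causes errors. A larger batch reduces the tolerable affinity by a factor of order $p/q$. Both effects are established with matching bounds.

The results concern the neighbors selected for one point, and not the final clustering accuracy. It remains open to find the sharp constant in the affinity threshold, and the corresponding thresholds when a fraction of false neighbors is allowed.

## Appendix

### A. Proof of Lemma 5.1

Part (a) holds at time $-1$, and we proceed by induction. The next batch is determined by $\mathcal F_m$, because $\mathbf r_m\in V_m$. Revealing its vectors determines $V_{m+1}$ and leaves the conditional law of the other candidates unchanged. (From time $-1$ to time $0$, reveal $\mathbf a_0$ instead.) Given its projection onto a known subspace, a uniform spherical vector has its remaining component uniform on a sphere in the orthogonal complement. This completes the induction.

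For (b), deleting candidates that were never selected changes no selection. The run with $I$ deleted is a function of the vectors outside $I$, so its conditional independence follows from (a).

For (c), fix $I\subset J_t$ of size $\ell$, and condition on the run with $I$ deleted. By (5.2), its normalized correlation with $\mathbf a_j$, $j\in I$, is a known number plus $\sin\theta_{t,m}\sqrt{b_j(t)}$ times an independent copy of $\xi_1$. By (F2), all $\ell$ inequalities hold with probability at most $(2\sqrt2x)^\ell$. Summing over at most $(e|J_t|/\ell)^\ell$ sets proves (5.3). □

### B. Proof of Lemma 5.2

Let $k=k_m\ge\max\{q,K\}$. Choose $t$ with $k_t=2k$ if $2k\le d$, and $t=-1$ otherwise. Then $|J_t|\le3k$. By Lemma 5.1(b) and (F3),
$$\Pr\{\exists j\in J_m:\ |b_j(m)/b_j(t)-1|>k^{-1/4}\}\le6ke^{-c\sqrt k}.$$
The sum over $k\ge K$ is at most $Ce^{-c\sqrt K}$. Outside these events, multiply the ratios along $k,2k,4k,\dots$ back to time $-1$, where $|b_j(-1)-1|\le1/d$. The relative errors sum to at most $CK^{-1/4}$. □

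### C. Proof of Lemma 5.5

We test the inverse Gram matrix in random directions, as in [17]. Let $\mathbf V$ contain the right singular vectors for the $h$ smallest singular values. Let $\mathbf O$ be an independent uniform $\ell\times h$ matrix with orthonormal columns.

The set of such matrices is covered by $C^\ell$ Frobenius balls of radius $1/2$ centered in it, all of equal measure. So $\|\mathbf O-\mathbf V\|_F\le1/2$ with conditional probability at least $C^{-\ell}$. On that event $s_1(\mathbf O^T\mathbf V)\ge1/2$, and hence
$$Y\triangleq1/\det\big(\mathbf O^T(\mathbf G^T\mathbf G)^{-1}\mathbf O\big)\le16\prod_{i\le h}s_i(\mathbf G)^2.$$
The probability in the lemma is therefore at most $C^\ell\Pr\{Y\le16x\nu^h\}$.

The matrix $(\mathbf O^T(\mathbf G^T\mathbf G)^{-1}\mathbf O)^{-1}$ is standard Wishart with $\nu-\ell+h$ degrees of freedom [16, Theorem 3.2.11]. Put $f=\nu-\ell+1$. For $h=1$, $Y\sim\chi_f^2$. For $h=2$, $Y$ is a product of independent $\chi_f^2$ and $\chi^2_{f+1}$ variables, which has the law of $(\chi^2_{2f}/2)^2$. In both cases $\Pr\{Y\le y\}\le(e^hy/f^h)^{f/2}$. The lemma follows from $(\nu/f)^f\le e^\nu$. □

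### D. Proof of Lemma 5.6

Projecting $\mathbf r_m$ off the range of $\mathbf W$ gives $\|\mathbf r_{m'}\|^2/\|\mathbf r_m\|^2=1-\mathbf u^T(\mathbf W^T\mathbf W)^{-1}\mathbf u$. The Sherman-Morrison formula yields the identity in (5.10), whose right side equals $\det(\mathbf W^T\mathbf W)/\det(\mathbf Z^T\mathbf Z)$. Interlacing for a rank-one update gives $s_i(\mathbf W)\le s_{i+1}(\mathbf Z)$ for $2\le i\le\ell-1$. This proves (5.11).

With $\mathbf B=[\mathbf a_j]_{j\in S}$,
$$[\mathbf A_m\ \ \mathbf B]^\dagger=\begin{bmatrix}\mathbf A_m^\dagger-\mathbf A_m^\dagger\mathbf B\mathbf W^\dagger\\ \mathbf W^\dagger\end{bmatrix}.$$
The row spaces of $\mathbf A_m^\dagger$ and $\mathbf W^\dagger$ are orthogonal. Hence $D_{m'}-D_m=\|\mathbf A_m^\dagger\mathbf B\mathbf W^\dagger\|_F^2+\|\mathbf W^\dagger\|_F^2$, which gives the inequalities in (5.10). □
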